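# Critical training fractions, degree distributions, and higher-order structure in message passing

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much of a sparse random graph must be labeled before bounded-depth message passing matches every classifier that sees the whole graph. We study degree-corrected contextual stochastic block models in which classes have equal expected degree, each link joins $k\ge2$ nodes, and a random fraction $\rho\in(0,1)$ of the nodes is labeled. First, fix any law of mean-one node weights. Local belief propagation approaches the Bayes accuracy in all such models, whatever the number of classes, connectivity, features, and mean degree, if and only if $\rho\ge1-1/\Lambda$, where

$$\Lambda=\operatorname*{ess\,sup}_{u>0}\Big\{(k-1)u^2f(u)+\int_0^u wf(w)\,dw\Big\}.$$

Here $f$ is the weight density, and $\Lambda=\infty$ if there is none. On graphs, the critical fraction is $5/(5+e^3)\approx0.2$ for exponential weights and $(\tau-3)/(\tau-2)$ for Pareto weights of exponent $\tau>3$. Second, below the critical fraction, we determine within a factor $k$ the worst-case increase in mean degree that message passing needs to catch up. Finally, on graphs of mean degree $d$ without degree correction, we show that the critical unlabeled fraction is asymptotic to $\sqrt{2\pi/d}$ as $d\to\infty$.

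## 1 Introduction

Graph neural networks (GNNs) are a standard tool for semi-supervised node classification (Kipf & Welling, 2017). Most of them classify a node from a neighborhood of bounded radius. Whether this restriction costs accuracy depends on the statistical structure of the data.

Brown et al. (2023) mapped the accuracy of several architectures on block models with two to seven classes. They found that heavy-tailed degrees generally helped and that higher-order structure usually hurt. Their theory covers one- and two-layer networks on two classes and does not address either effect. Their experiments suggest a question that is independent of architecture: for which degree distributions, and which orders of interaction, can message passing extract everything the data contain?

In this paper we: (1) give an exact answer for degree-corrected block models with equal expected class degrees, in the form of a critical training fraction for every weight law and link size, (2) bound the worst-case cost of locality below that fraction from both sides, and (3) find the sharp large-degree threshold for graphs with binomial degrees.

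The positive results hold for every number of classes and every signal strength. The matching counterexamples use many classes. They exclude all bounded-depth classifiers, but make no claim about other efficient algorithms.

## 2 Previous work

Decelle et al. (2011) predicted that block models with many classes have a phase in which belief propagation (BP) falls short of the Bayes classifier. Using the cavity method, Zhang et al. (2014) found that the associated discontinuity ends at a critical fraction of revealed labels. We rigorously locate the worst case of the point at which BP becomes optimal.

Kanade et al. (2016) and Mossel & Xu (2016) compared local and global inference with side information. Following Mossel et al. (2016) and Abbe et al. (2021), Yu & Polyanskiy (2022) settled the symmetric two-class case by proving uniqueness of the BP fixed point. Chin & Sly (2021) obtained optimal recovery in general block models at large signal strength.

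For $q$ symmetric classes with edge correlation $\lambda$, Gu & Polyanskiy (2023) proved optimality of local BP with side information when $d\lambda^2<q^{-2}$ or $d\lambda^2>1+C\max\{\lambda,1/q\}\log q$. They also showed that uniqueness can fail. Our conditions involve neither $q$ nor the signal strength, and they are necessary as well as sufficient for a guarantee over all models.

Gulikers et al. (2018) studied the detection threshold of two-class degree-corrected models, and Gu (2026) studied binary reconstruction on hypertrees. Baranwal et al. (2023) and Baranwal (2026) analyzed message-passing architectures and their depth on sparse contextual models.

Several of our ideas have precedents. Irregular degrees allow iterative decoding to approach the capacity of the erasure channel (Luby et al., 2001), and they can suppress the first-order transition of the Potts model (Dorogovtsev et al., 2004). Our positive proof compares experiments in the sense of Blackwell (1953), as does the degradation method of Abbe et al. (2021). Our counterexamples build on the difference between tree reconstruction and global recovery for colorings (Sly, 2009; Banks et al., 2016). The potential that governs them is an instance of the Maxwell construction (Méasson et al., 2008).

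## 3 Background

### 3.1 Stochastic block models

Fix a link size $k\ge2$, a training fraction $\rho\in(0,1)$, and a random weight $W>0$ with $\mathbb EW=1$. Ordinary graphs correspond to $k=2$.

A *block model* consists of a positive prior $\pi$ on the classes $[q]$, feature laws $F_1,\dots,F_q$ on a Euclidean space, a mean degree $d>0$, and a symmetric function $B:[q]^k\to[0,\infty)$. We always assume that classes have equal expected degree:

$$\sum_{b\in[q]^{k-1}}B(a,b)\prod_{j}\pi(b_j)=1\qquad\text{for all }a\in[q].\tag{1}$$

Each of $n$ nodes independently receives a class $\sigma_i\sim\pi$, a feature $X_i\sim F_{\sigma_i}$, and an independent weight $w_i\sim W$. Independently of these, it is a *training node* with probability $\rho$ and a *test node* otherwise. Each set $e$ of $k$ nodes then receives an independent Poisson number of links with mean

$$\frac{d\,(k-1)!}{n^{k-1}}\,B(\sigma_e)\prod_{i\in e}w_i .$$

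For $k=2$, this is the degree-corrected model of Karrer & Newman (2011), with node features as in contextual block models (Deshpande et al., 2018). Taking $W\equiv1$ removes the degree correction.

A classifier knows the model. It observes the links, the features, and the classes of the training nodes, but not the weights. Let $A_n$ be the largest probability with which any classifier correctly labels a test node.

### 3.2 Graph neural networks

The *depth-$\ell$ neighborhood* of a node consists of all links that meet a node at distance less than $\ell$, together with the observed data on their members. A *local classifier* is a function of such a neighborhood. This includes every message-passing GNN of fixed depth, regardless of its width or parameters.

Let $A^{\rm loc}_\ell$ be the limit, as $n\to\infty$, of the best test accuracy at depth $\ell$, and put $A^{\rm loc}=\sup_\ell A^{\rm loc}_\ell$. Neighborhoods are asymptotically trees (Lemma 1), so $A_\ell^{\rm loc}$ exists and is attained by $\ell$ rounds of BP. In logarithmic coordinates, BP is a message-passing network with sum aggregation and states on directed links.

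A block model is *locally optimal* if $A_n\to A^{\rm loc}$. It *has a gap* if $\liminf_nA_n>A^{\rm loc}$.

## 4 Theoretical results

Let $W^*$ be the size-biased weight, and define

$$x(u)=\mathbb P(W^*>u)=\mathbb E[W;\,W>u],\qquad x_\rho(u)=\rho+(1-\rho)x(u),\qquad R(u)=u\,x_\rho(u)^{k-1}.$$

If $W$ has a density $f$, set

$$\Lambda=\operatorname*{ess\,sup}_{u>0}\big\{(k-1)u^2f(u)+1-x(u)\big\}.$$

Otherwise set $\Lambda=\infty$. In all cases $\Lambda\ge1$.

### 4.1 The critical training fraction

**Theorem 1.** *Fix $k$, $W$, and $\rho\in(0,1)$, and let $\rho_c=1-1/\Lambda$.*

1. *If $\rho\ge\rho_c$, every block model satisfying (1) is locally optimal. Moreover, for every $\ell\ge1$,*
$$\lim_nA_n-A^{\rm loc}_\ell\le d\,(k-1)\log(1/\rho)\,\big((1-\rho)\Lambda\big)^{\ell-1}.$$
2. *If $\rho<\rho_c$, then for every sufficiently large $q$, some featureless block model with $q$ symmetric classes has a gap.*

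*Proof.* See Appendices A and B. For the first part, we show that an observed neighborhood can simulate a neighborhood whose boundary classes are revealed. For the second, we use planted colorings. ∎

**Remark 1.** The condition $\rho\ge\rho_c$ says exactly that $R$ is nondecreasing (Lemma 3). Suppose that the training nodes and all nodes heavier than $u$ have been classified. A node of weight $u$ then has about $dR(u)$ links whose other members are all known. If $R$ is nondecreasing, the task gets harder as inference moves to lighter nodes. Otherwise, a hard stage can block access to an easier one. The theorem shows that this is the only obstruction, even when no test node can be classified with confidence.

### 4.2 The cost of locality below the threshold

We now give the local classifier a denser graph, keeping $\pi$, $B$, and the feature laws fixed. Define

$$\Gamma=\sup_{0<u\le v}\frac{R(u)}{R(v)}\in\big[1,\rho^{-(k-1)}\big].$$

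By Lemma 3, $\Gamma=1$ exactly when $\rho\ge\rho_c$. In the next theorem we display the dependence of accuracy on the mean degree.

**Theorem 2.** *Fix $k$, $W$, and $\rho\in(0,1)$.*

1. *If $C>\Gamma$, every block model satisfying (1) has $A_\ell^{\rm loc}(Cd)\ge\limsup_nA_n(d)$ at depth*
$$\ell=1+\left\lceil\frac{(k-1)\log(1/\rho)}{\log(C/\Gamma)}\right\rceil.$$
2. *If $1\le C<\Gamma/k$, some featureless symmetric block model has $A^{\rm loc}(Cd)<\liminf_nA_n(d)$.*

*Proof.* See Appendices A and B. ∎

### 4.3 Binomial degree distributions

For $W\equiv1$, Theorem 1 gives $\rho_c=1$, so no training fraction works for all mean degrees at once. Once $d$ is fixed, Poisson fluctuations of the degrees play the role of weights.

**Theorem 3.** *Let $k=2$ and $W\equiv1$.*

1. *If $(1-\rho)/\rho\le\sqrt{2\pi/(d+1)}$, every block model of mean degree $d$ satisfying (1) is locally optimal.*
2. *Fix $\alpha>\sqrt{2\pi}$. If $d$ is sufficiently large and $1-\rho\ge\alpha/\sqrt d$, some such model has a gap.*

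*Proof.* See Appendices A and C. ∎

**Remark 2.** The test nodes cease to percolate when $1-\rho\le1/d$. At the threshold of Theorem 3 they are far from that regime: each has order $\sqrt d$ test neighbors.

## 5 Exploration of data regimes

The table evaluates Theorem 1 for several weight laws, each scaled to have mean one. Here $\Phi$ is the standard normal distribution function. The Pareto density is proportional to $w^{-\tau}$ above a cutoff.

| Weight law | $\Lambda$ | $\rho_c$ for $k=2$ | $\rho_c$ for $k=3$ |
|---|---|---|---|
| Pareto, $\tau>2$ | $\max\{1,(k-1)(\tau-2)\}$ | $\frac{(\tau-3)_+}{\tau-2}$ | $\frac{(\tau-5/2)_+}{\tau-2}$ |
| Lognormal, log-variance 1 | $\Phi(z)+\Phi'(z)/z$ at $z=\frac1{k-1}$ | $0.077$ | $0.283$ |
| Exponential | $1+(4k-3)e^{-(2k-1)/(k-1)}$ | $0.199$ | $0.425$ |
| Uniform on $(0,2)$ | $2k-1$ | $2/3$ | $4/5$ |
| Constant | $\infty$ | $1$ | $1$ |

The tail alone does not decide the matter. Exponential weights need fewer labels than Pareto weights with $\tau=4$. The term $u^2f(u)$ is the density of $\log W^*$ at $\log u$, so what helps is spread of the degrees on a logarithmic scale.

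As $\rho\to0$, the factor in Theorem 2 on graphs is $\Gamma=1/\rho$ without degree correction. For Pareto weights with $\tau>3$, it has the smaller order $\rho^{-(\tau-3)/(\tau-2)}$.

For the binomial graphs with $d=10$ used by Brown et al. (2023), Theorem 3 shows that labeling 57% of the nodes suffices for every number of classes.

## 6 Effect of higher-order structure

For every weight law, $\rho_c$ is nondecreasing in $k$ and tends to one. The resulting loss can be almost total.

**Corollary 4.** *Suppose $\liminf_{u\to\infty}u\,x(u)^{k-1}=0$. For every $\eta>0$ and all sufficiently small $\rho>0$, some block model has $A^{\rm loc}<\eta$ and $\liminf_nA_n>1-\eta$.*

*Proof.* See Appendix B.3. ∎

Take Pareto weights with $5/2<\tau\le3$. With pairwise links, every model is locally optimal at every positive training fraction. With links on triples, the same weights admit the models of Corollary 4. This is one mechanism by which higher-order structure defeats message passing. We do not claim that it accounts for any particular benchmark.

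## 7 Reproducibility statement

No result relies on numerical experiments. Appendix A proves the positive statements, and Appendices B and C construct the counterexamples. The table follows from one-variable maximization in the definition of $\Lambda$.

## A Analysis of local classifiers

Throughout the appendices we use the law of large numbers and the fact that $\max_{i\le n}w_i=o(n)$ almost surely. In particular, $\sum_iw_i^2=o(n^2)$, so tuples with repeated nodes contribute negligibly to normalized sums of products of weights.

### A.1 Reduction to a tree

Consider the following random tree. The root is a test node with class drawn from $\pi$, and it has $\mathrm{Poi}(dW)$ links. Every other node has $\mathrm{Poi}(dW^*)$ links below it, with independent weights. A link below a node of class $a$ contains $k-1$ children, whose classes $b$ have law $B(a,b)\prod_j\pi(b_j)$. Features and training flags are drawn as before.

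Let $A_\ell^+$ be the Bayes accuracy at the root when the observer sees the depth-$\ell$ neighborhood and also all classes at depth $\ell$.

**Lemma 1.** *The depth-$\ell$ neighborhood of a test node, jointly with its classes, converges in total variation to that of the root. Moreover, $\limsup_nA_n\le A_\ell^+$ for every $\ell\ge1$.*

*Proof.* Explore the neighborhood breadth first. The measure $n^{-1}\sum_iw_i\mathbf 1\{\sigma_i=a\}\delta_{w_i}$ converges to $\pi(a)$ times the law of $W^*$. By (1), a node of weight $w$ therefore has asymptotically $\mathrm{Poi}(dw)$ unexplored links, whose other members are new nodes with the stated weights and classes. This is the standard local limit (Bollobás et al., 2011). Shapes, classes, and flags take countably many values, so their convergence holds in total variation. Features are drawn from the classes by the same rule in both settings.

For the upper bound, let $I$ be the set of nodes at distance less than $\ell$. Reveal all weights and all classes outside $I$. On assignments compatible with the training labels, the posterior of $\sigma_I$ is proportional to

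$$e^{-\Theta(\sigma_I)}\prod_{i\in I}\pi(\sigma_i)F_{\sigma_i}(dX_i)\prod_{\text{links }e\text{ meeting }I}B(\sigma_e),$$

where $\Theta$ is the sum of the Poisson means over all $k$-sets meeting $I$. The quantity $\sum_{i\in I}w_i$ is tight. Hence (1) gives $\Theta(\sigma_I)=d\sum_{i\in I}w_i+o(1)$ in probability, uniformly in $\sigma_I$. The exponential factor cancels asymptotically, leaving the tree posterior with revealed boundary. ∎

### A.2 Simulating the boundary

For $c\ge0$ and integers $j\ge0$, put

$$T_j(c)=\rho+(1-\rho)\,\mathbb P\big(\mathrm{Poi}(cdW^*)\ge j\big),\qquad t(c)=\inf_{j\ge0}\frac{T_j(c)}{T_j(1)}\in[\rho,1].$$

**Lemma 2.** *Let $C\ge1$, $c_1=\rho^{k-1}$, and $c_{\ell+1}=t(Cc_\ell)^{k-1}$. Then*

$$\limsup_nA_n(d)\le A_\ell^{\rm loc}(Cd)+d\,(1-Cc_\ell)_+.\tag{2}$$

*In particular, the model is locally optimal if*

$$T_j(c)^{k-1}>c\,T_j(1)^{k-1}\qquad\text{for all }j\ge1\text{ and }0<c<1.\tag{3}$$

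*Proof.* An *experiment* is a family of laws $(Y_a)_{a\in[q]}$. Say that $Y$ *simulates $Y'$ with probability $c$* if a single randomized map sends $Y_a$ to $cY'_a+(1-c)\delta_{\rm fail}$ for every $a$. The probability of failure thus does not depend on the class.

Let $N_\ell$ be the observed depth-$\ell$ subtree of a non-root node at mean degree $Cd$. Let $N_\ell^+$ be the corresponding observation at mean degree $d$, with the classes at depth $\ell$ revealed. Both are experiments on the class of that node. Let $L_\ell$ and $L_\ell^+$ be the $k-1$ observations of depth $\ell-1$ below one link, viewed as experiments on the parent's class.

If $N_{\ell-1}$ simulates $N_{\ell-1}^+$ with probability $t$, then applying the map to each child shows that $L_\ell$ simulates $L_\ell^+$ with probability $t^{k-1}$.

We claim that $L_\ell$ simulates $L_\ell^+$ with probability $c_\ell$. A training node reveals its class, from which $N_0^+$ can be sampled. This proves the claim for $\ell=1$.

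Assume the claim for $\ell$. Given $N_\ell$, apply the simulation to each link below its top node. Let $M$ be the number of successes if that node is a test node, and let $M=\infty$ if it is a training node. Then $M$ is independent of the node's class and feature, and

$$\mathbb P(M\ge j)=T_j(Cc_\ell).$$

Given the class, the feature, and a finite value of $M$, the successful outputs are independent samples of $L_\ell^+$.

Define $M^+$ as the number of links below the top node of $N_\ell^+$, again with the value $\infty$ at a training node. Thus $\mathbb P(M^+\ge j)=T_j(1)$. Put $t=t(Cc_\ell)$, and consider the law that equals that of $M^+$ with probability $t$ and is $-1$ otherwise. By the definition of $t$, this law is stochastically dominated by that of $M$. Using only $M$ and fresh randomness, we can therefore draw $J\le M$ with this law. Proceed as follows.

- If $J=-1$, fail.
- If $0\le J<\infty$, output a test node with the same feature and $J$ links. When $M<\infty$, use the first $J$ successful outputs. When $M=\infty$, the class is known, so sample the links from the model.
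- If $J=\infty$, the class is known. Output a training node with a freshly sampled subtree.

Under every class, this succeeds with probability $t$, and its output on success has the law of $N_\ell^+$. The claim follows for $\ell+1$.

At the root, simulation produces $\mathrm{Poi}(Cc_\ell dW)$ samples of $L_\ell^+$. If $Cc_\ell\ge1$, independent thinning gives exactly the observation that defines $A_\ell^+(d)$. Otherwise, the output can be coupled to that observation so that the expected number of missing links is $d(1-Cc_\ell)$. Apply the optimal rule for revealed boundaries to the output, and use Lemma 1 to obtain (2).

Finally, assume (3) and take $C=1$. On $[0,1]$, the continuous functions $T_j(c)/T_j(1)$ lie between $\rho/T_j(1)$ and $1$, so they converge uniformly to $1$ as $j\to\infty$. Hence $t$ is continuous, and $t(c)^{k-1}>c$ on $(0,1)$. It follows that $c_\ell\uparrow1$. Since $\liminf_nA_n\ge A^{\rm loc}$, inequality (2) gives local optimality. ∎

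### A.3 Proofs of the positive statements

**Lemma 3.** *The function $R$ is nondecreasing if and only if $\beta:=(1-\rho)\Lambda\le1$. In that case,*

$$x_\rho(u/c)^{k-1}\ge c^{\beta}\,x_\rho(u)^{k-1}\qquad(u>0,\ 0<c\le1).\tag{4}$$

*Proof.* If $R$ is nondecreasing, then for $u<v$,

$$0\le(k-1)\log\frac{x_\rho(u)}{x_\rho(v)}\le\log\frac vu .$$

So $x$ is locally Lipschitz and $W$ has a density. We may therefore assume a density in both directions. With $b(u)=(1-\rho)(1-x(u))$,

$$-(k-1)\frac{d\log x_\rho(u)}{d\log u}=\frac{(1-\rho)(k-1)u^2f(u)}{1-b(u)}\qquad\text{almost everywhere}.$$

The function $R$ is nondecreasing exactly when this expression is at most $1$ almost everywhere, which is equivalent to $\beta\le1$. In that case the expression is at most $(\beta-b)/(1-b)\le\beta$. Integration gives (4). ∎

For $j\ge1$, let $G_j$ be a sum of $j$ independent unit exponentials. Since $\mathbb P(\mathrm{Poi}(\mu)\ge j)=\mathbb P(G_j<\mu)$,

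$$T_j(c)=\mathbb E\,x_\rho\big(G_j/(cd)\big).\tag{5}$$

*Proof of Theorem 1(1).* By (4) and (5), $t(c)^{k-1}\ge c^\beta$. With $C=1$, this gives

$$1-c_\ell\le\log(1/c_\ell)\le\beta^{\ell-1}(k-1)\log(1/\rho).$$

Together with (2), this proves the stated bound, and it proves local optimality when $\beta<1$. If $\beta=1$ and $c<1$, inequality (4) is strict for large $u$, because $x_\rho(u)\to\rho>0$. Each $G_j$ has full support on $(0,\infty)$, so (5) gives (3). ∎

*Proof of Theorem 2(1).* For $0<c\le1$,

$$\left(\frac{x_\rho(u/c)}{x_\rho(u)}\right)^{k-1}=c\,\frac{R(u/c)}{R(u)}\ge\frac c\Gamma .$$

By (5), $c_{\ell+1}\ge(C/\Gamma)c_\ell$ as long as $Cc_\ell<1$. Hence $Cc_\ell\ge1$ at or before the stated depth. Apply (2) and the monotonicity of $A_\ell^{\rm loc}$ in $\ell$. ∎

*Proof of Theorem 3(1).* For $0<c\le1$, put $\mu=cd$. Then

$$cT_j'(c)=(1-\rho)\,\mu\,\mathbb P(\mathrm{Poi}(\mu)=j-1).$$

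This is largest at $j=\lfloor\mu\rfloor+1\le d+1$. For that $j$, Stirling's inequality gives

$$\mu\,\mathbb P(\mathrm{Poi}(\mu)=j-1)=j\,\mathbb P(\mathrm{Poi}(\mu)=j)\le j\,\mathbb P(\mathrm{Poi}(j)=j)<\sqrt{\frac{d+1}{2\pi}}.$$

Thus $cT_j'(c)<\rho\le T_j(c)$ for every $j\ge1$. So $T_j(c)/c$ is strictly decreasing on $(0,1]$, which gives (3). ∎

## B Analysis of planted colorings

Fix $s>0$. The *coloring model* has uniform prior, no features, and

$$d\,B(a_1,\dots,a_k)=s\,q^{k-1}\log q\cdot\mathbf 1\{a_1,\dots,a_k\text{ are not all equal}\},$$

with $d$ determined by (1). We let $n\to\infty$ first and then $q\to\infty$.

We use the following bound here and in Appendix C. Suppose that a uniform class is observed through likelihood ratios $Z_1,\dots,Z_q$ with respect to a reference law. Taking expectations under that law, the Bayes accuracy is

$$\frac1q\,\mathbb E\max_aZ_a\le\frac1q\Big(\sum_a\mathbb EZ_a^2\Big)^{1/2}\le\Big(\frac{\max_a\mathbb EZ_a^2}{q}\Big)^{1/2}.\tag{6}$$

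We also use that a Poisson process of intensity $(1-h)\nu$ has, relative to intensity $\nu$, a likelihood ratio with second moment $\exp\int h^2\,d\nu$.

### B.1 Local accuracy

**Lemma 4.** *If $sR(v)<1$, then $\limsup_{q}A^{\rm loc}\le\mathbb P(W>v)$.*

*Proof.* Let $\gamma_\ell$ be the Bayes accuracy for a non-root node given its depth-$\ell$ subtree, including its own label if it is a training node. Let $\nu$ be the marginal law of that observation and $p$ the resulting posterior. By symmetry of the colors,

$$\mathbb E\,p(a)^2=\frac1q\,\mathbb E\sum_bp(b)^2\le\frac{\gamma_\ell}q.$$

Consider a test node of class $a$, and reveal its weight $w$. The observations below its links form a Poisson process of intensity

$$w\,s\,q^{k-1}\log q\,\Big(1-\prod_{i=1}^{k-1}p_i(a)\Big)\,\nu^{\otimes(k-1)}.$$

Take as reference the process without the factor in parentheses. Then $\mathbb EZ_a^2\le q^{sw\gamma_\ell^{k-1}}$. By (6), the node's accuracy at depth $\ell+1$ is at most $q^{(sw\gamma_\ell^{k-1}-1)/2}$.

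Choose $\eta,\kappa>0$ with $sv(x_\rho(v)+\eta)^{k-1}=1-2\kappa$. If $\gamma_\ell\le x_\rho(v)+\eta$, test nodes of weight at most $v$ have accuracy at most $q^{-\kappa}$. Therefore $\gamma_{\ell+1}\le x_\rho(v)+q^{-\kappa}$. Since $\gamma_0\le\rho+1/q$, for large $q$ we get $\gamma_\ell\le x_\rho(v)+\eta$ at every depth. At the root, this gives $A^{\rm loc}\le\mathbb P(W>v)+q^{-\kappa}$. ∎

### B.2 Global accuracy

Let $w(z)=\inf\{u:\mathbb P(W>u)\le z\}$ for $0<z<1$. On $[0,1]$, define

$$\varphi(z)=\rho+(1-\rho)\int_0^zw(y)\,dy,\qquad \Psi(z)=\frac sk\,\varphi(z)^k-(1-\rho)z.$$

Thus $\varphi(z)$ is the normalized weight of the training nodes together with the heaviest $z$-fraction of test nodes. In particular, $\varphi(\mathbb P(W>u))=x_\rho(u)$. Let $z_*$ be the smallest maximizer of $\Psi$.

**Lemma 5.** $\liminf_q\liminf_nA_n\ge z_*$.

*Proof.* Output any coloring that agrees with the training labels and has no monochromatic link. The true coloring is one such choice. We show that, with high probability, every such choice is accurate.

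Condition on weights, classes, and training flags. In this proof, $o(1)$ refers to $n\to\infty$ and is uniform over colorings.

Let $S$ consist of the training nodes and the heaviest $z_*$-fraction of test nodes. For a coloring $\chi$ of $S$ that agrees with the training labels, let $m(\chi)$ be its number of errors, and put

$$y_{aj}=\frac qn\sum_{i\in S:\ \sigma_i=a,\ \chi_i=j}w_i .$$

A test node $i$ can take a wrong color $j$ only if no link joins it to $k-1$ training nodes of color $j$. This has probability $q^{-(1+o(1))s\rho^{k-1}w_i}$, independently over $i$. Put

$$\delta=\mathbb E\big[Wq^{-s\rho^{k-1}W}\big],$$

which tends to zero as $q\to\infty$. Call $\chi$ *diffuse* if $y_{aj}\le2\delta$ for all $a\ne j$. By Chebyshev's inequality, with high probability every possible output restricts to a diffuse coloring of $S$.

Fix a diffuse $\chi$. It is proper exactly when no link lies on a $k$-set that is monochromatic under $\chi$ but not under $\sigma$. Summing the Poisson means shows that this has probability $q^{-n(s\Delta/k+o(1))}$, where

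$$\Delta=\frac1q\sum_j\Big(\sum_ay_{aj}\Big)^k-\frac1q\sum_{a,j}y_{aj}^k .$$

Let $z_a$ be the fraction of test nodes of class $a$ that lie in $S$ and are colored correctly. Empirical weight quantiles converge in $L^1$, so $y_{aa}\le\varphi(z_a)+o(1)$. Jensen's inequality bounds the first term of $\Delta$ below by $\varphi(z_*)^k-o(1)$. For large $q$, the entries with $a\ne j$ contribute at most $2\delta+o(1)$ to the second term. Also,

$$\frac{m(\chi)}n=(1-\rho)\Big(z_*-\frac1q\sum_az_a\Big)+o(1).$$

Writing $D(\chi)=q^{-1}\sum_a[\Psi(z_*)-\Psi(z_a)]$, we obtain

$$\mathbb P(\chi\text{ is proper})\le q^{-m(\chi)}\,q^{-n(D(\chi)-s\delta-o(1))}.$$

Now $\sum_\chi q^{-m(\chi)}\le(1+(q-1)/q)^n\le2^n$. A union bound shows that, with high probability, every proper diffuse coloring has $D(\chi)\le s\delta+1/\log q$.

This bound tends to zero as $q\to\infty$. Each difference $\Psi(z_*)-\Psi(z_a)$ is nonnegative. For each $\eta>0$, it is bounded away from zero, independently of $q$, when $z_a\le z_*-\eta$. Hence $q^{-1}\sum_az_a\ge z_*-2\eta$ for all large $q$. Up to $o(1)$, this average is a lower bound on the test accuracy of the output. ∎

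### B.3 Proofs of the negative statements

*Proof of Theorem 1(2).* By Lemma 3, there is a $u$ such that

$$r:=\inf_{v\ge u}R(v)<R(u).$$

Put $z_1=\mathbb P(W>u)$ and fix $r'\in(r,R(u))$. The function $u\varphi(z)^{k-1}$ increases continuously from $u\rho^{k-1}\le r$ at $z=0$ to $R(u)$ at $z=z_1$. It therefore equals $r'$ at some $z_0\in(0,z_1)$.

Let $g(z)=w(z)\varphi(z)^{k-1}$, so that $\Psi'=(1-\rho)(sg-1)$ almost everywhere. For $0<z<z_1$, we have $w(z)>u$ and $\varphi(z)\ge x_\rho(w(z))$. Thus $g(z)\ge R(w(z))\ge r$ on $(0,z_1)$, and $g(z)\ge r'$ on $(z_0,z_1)$.

If $1/s\in(r,r')$, then for every $z\le z_0$,

$$\frac{\Psi(z_1)-\Psi(z)}{(1-\rho)s}\ge(z_1-z_0)\Big(r'-\frac1s\Big)-\Big(\frac1s-r\Big).$$

Choose $1/s$ close enough to $r$ that the right side is positive. Then $z_*>z_0$.

Next choose $v\ge u$ with $R(v)<1/s$. Since

$$u\,\varphi\big(\mathbb P(W>v)\big)^{k-1}\le R(v)<r',$$

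we have $\mathbb P(W>v)<z_0<z_*$. Lemmas 4 and 5 give a gap for all large $q$. ∎

For the remaining statements we use the implication

$$sR(u)>k\quad\Longrightarrow\quad z_*\ge\mathbb P(W>u).\tag{7}$$

To see this, let $z<z_1=\mathbb P(W>u)$. Then

$$\varphi(z_1)^k-\varphi(z)^k\ge\varphi(z_1)^{k-1}\big(\varphi(z_1)-\varphi(z)\big)\ge(1-\rho)R(u)(z_1-z),$$

so $\Psi(z_1)>\Psi(z)$.

*Proof of Theorem 2(2).* Choose $u<v$ with $R(u)>kC\,R(v)$. Then choose $s$ with $sR(u)>k$ and $CsR(v)<1$. Multiplying $d$ by $C$ replaces $s$ by $Cs$. As $q\to\infty$, Lemma 4 bounds $A^{\rm loc}(Cd)$ above by $\mathbb P(W>v)$. Lemma 5 and (7) bound $\liminf_nA_n(d)$ below by $\mathbb P(W>u)$. The latter is strictly larger, because $R(u)>R(v)$ forces $x(u)>x(v)$. ∎

*Proof of Corollary 4.* Choose $u$ with $\mathbb P(W>u)>1-\eta$ and $x(u)>0$, and then $s$ with $su\,x(u)^{k-1}>k$. By hypothesis, some $v$ has $\mathbb P(W>v)<\eta$ and $sv\,x(v)^{k-1}<1$. For all small $\rho$, we have $sR(u)>k$ and $sR(v)<1$. Apply Lemmas 4 and 5 together with (7). ∎

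## C Analysis of binomial degree distributions

We prove Theorem 3(2). It suffices to treat $1-\rho=\alpha/\sqrt d$. For a smaller training fraction $\rho'$, let each feature reveal the class with probability $(\rho-\rho')/(1-\rho')$. This transforms the local and global test accuracies by the same increasing affine map, so it preserves a gap.

In this appendix, $o(1)$ denotes a quantity that vanishes when $n\to\infty$ and then $d\to\infty$.

### C.1 The model

For $h\in\mathbb R$, define on $[0,1]$

$$\Psi(z)=\frac\alpha2z^2-hz-\int_0^z\Phi^{-1}(y)\,dy .$$

At $h=\alpha/2$, we have $\Psi'(1/2)=0$ and $\Psi''(1/2)=\alpha-\sqrt{2\pi}>0$. So some $y_0\in(0,1/2)$ has $\Psi'(y_0)<0$, or equivalently

$$\Phi(\alpha y_0-h)<y_0.\tag{8}$$

Fix $h$ slightly below $\alpha/2$ so that (8) still holds. For $z<1/2$,

$$\Psi(1-z)-\Psi(z)=(\alpha/2-h)(1-2z)>0.$$

The smallest maximizer $z_*$ of $\Psi$ therefore satisfies $z_*\ge1/2>y_0$.

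Choose a prime $Q\in[d^{1/4},2d^{1/4}]$. The classes are the $q=(Q^{2m}-1)/(Q-1)$ lines through the origin in $\mathbb F_Q^{2m}$. Let $H(a,b)=1$ if $a$ and $b$ are orthogonal under the standard symplectic form, and let $H(a,b)=0$ otherwise. This matrix is symmetric, and the symplectic group preserves it and acts transitively on the classes.

Each row of $H$ has $\varepsilon q=(Q^{2m-1}-1)/(Q-1)$ ones, where $\varepsilon=(1-1/q)/Q$. Two distinct rows have $(Q^{2m-2}-1)/(Q-1)<\varepsilon^2q$ common ones. Consequently $H^2$ acts as multiplication by $Q^{2m-2}$ on $\mathbf 1^\perp$, and $H_0=H-\varepsilon\mathbf 1\mathbf 1^\top$ satisfies

$$\|H_0\|^2\le\varepsilon q.\tag{9}$$

Take the uniform prior, no features, and $B(a,b)=(1-H(a,b))/(1-\varepsilon)$. Then (1) holds.

Put $\theta=-\log(1-\varepsilon)$, so that $\theta\sim\varepsilon\asymp d^{-1/4}$. Increasing $m$ by one increases $\log q$ by $O(\log d)=o(\theta\sqrt d)$. We can therefore choose $m$ so that

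$$\log q=\theta\big(\rho d+(h+o(1))\sqrt d\big).$$

If a test node has $K$ links to training nodes, write $\xi=(K-\rho d)/\sqrt d$. Then $\xi$ is asymptotically standard normal, and

$$\theta K-\log q=\theta\sqrt d\,\big(\xi-h+o(1)\big).\tag{10}$$

### C.2 Local accuracy

Let $\gamma_\ell=A_\ell^{\rm loc}$. Since $W\equiv1$, this is also the Bayes accuracy of a test child given its depth-$\ell$ subtree. Let $\nu$ and $p$ be the marginal law of that subtree and its posterior.

Condition on $K$ at the root. Relative to uniform classes, the likelihood ratio of the $K$ training children has second moment $(1-\varepsilon)^{-K}=e^{\theta K}$. Their subtrees give no further information.

If the root has class $a$, its test children form an independent Poisson process of intensity

$$\alpha\sqrt d\,\Big(1-\frac{(H_0p)(a)}{1-\varepsilon}\Big)\nu .$$

Transitivity and (9) give

$$\mathbb E\,(H_0p)(a)^2=\frac1q\,\mathbb E\|H_0p\|_2^2\le\varepsilon\gamma_\ell.$$

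By (6) and (10), the accuracy at depth $\ell+1$, given $K$, is at most

$$\exp\Big\{\tfrac12\theta\sqrt d\,\big(\xi+\alpha\gamma_\ell-h+o(1)\big)\Big\}.$$

Since $\theta\sqrt d\to\infty$, we obtain $\gamma_{\ell+1}\le\Phi(\alpha\gamma_\ell-h)+o(1)$, uniformly in $\ell$. Starting from $\gamma_0=1/q$, inequality (8) gives $A^{\rm loc}\le y_0$ for all large $d$.

### C.3 Global accuracy

Let $N$ be the number of test nodes, so that $dN/n\to\alpha\sqrt d$. Output any assignment $\chi$ that agrees with the training labels, has $H(\chi_i,\chi_j)=0$ on every link, and gives each class to at most $2N/q$ test nodes. With high probability, the true assignment qualifies.

Condition on classes and training flags. By the strict bound on common ones, for large $n$ each link to a training node excludes a given wrong class with probability at least $\varepsilon$. Given $K_i$, that class therefore survives at test node $i$ with probability at most $e^{-\theta K_i}$.

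Put $\delta=e^{-\varepsilon\rho d}$. Average over $K_i$ and use independence across test nodes. With high probability, every possible output is *diffuse*: for each $a\ne b$, at most $2\delta N/q$ test nodes have $(\sigma_i,\chi_i)=(a,b)$.

Now condition also on the $K_i$, and let $S$ be the $\lfloor z_*N\rfloor$ test nodes with the largest $K_i$. Fix a diffuse assignment $\chi$ on $S$ that obeys the bound on class sizes. Let $U$ be its set of errors, and write $|S\setminus U|=zN$.

For $V\subseteq S$, we claim that

$$\sum_{i\in U,\,j\in V}\big(1-H(\sigma_i,\sigma_j)\big)H(\chi_i,\chi_j)=\varepsilon(1-\varepsilon)|U||V|+O\big((q^{-1/2}+\delta^{1/2})N^2\big).\tag{11}$$

Substitute $H(a,b)=\varepsilon+H_0(a,b)$ and expand. On $U$ or $V$, the vectors counting values of $\sigma$, of $\chi$, or of the pair $(\sigma,\chi)$ have squared norm at most $2N^2/q$. By (9), the terms with one factor $H_0$ are $O(N^2/\sqrt q)$. On $U$, the vector counting pairs has squared norm at most $2\delta N^2/q$. Since $\|H_0\otimes H_0\|\le q$, the term with two factors is at most $2\sqrt\delta\,N^2$ in absolute value. This proves (11).

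Both $q^{-1/2}$ and $\delta^{1/2}$ are $o(\varepsilon)$. Apply (11) with $V=S$ and with $V=S\setminus U$. The number of links inside $S$ that violate $\chi$ is then Poisson with mean

$$N\theta\sqrt d\,\Big(\frac\alpha2(z_*^2-z^2)+o(1)\Big).$$

These links are independent of the links to training nodes.

By the central limit theorem and the bounded variance of $\xi$, the empirical quantiles of the $\xi_i$ converge in $L^1$ to the normal quantiles. The sum of $\xi_i$ over $S\setminus U$ is at most the sum of the largest $zN$ values. Hence

$$\frac1N\sum_{i\in U}\xi_i\ge-\int_z^{z_*}\Phi^{-1}(y)\,dy-o(1).$$

Combine these estimates with (10). The probability that $\chi$ satisfies all links inside $S$, and all links from $S$ to training nodes, is at most

$$q^{-|U|}\exp\Big\{-N\theta\sqrt d\,\big(\Psi(z_*)-\Psi(z)-o(1)\big)\Big\},$$

uniformly in $\chi$.

As before, $\sum_\chi q^{-|U|}\le2^N$. Fix $\eta>0$. The difference $\Psi(z_*)-\Psi(z)$ is bounded away from zero for $z\le z_*-\eta$, and $\theta\sqrt d\to\infty$. For large $d$, a union bound therefore excludes all such assignments with high probability. Taking $\eta<z_*-y_0$ gives

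$$\liminf_nA_n\ge z_*-\eta>y_0\ge A^{\rm loc}.$$

This proves Theorem 3(2). ∎
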